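# PERTURBED OPTIMIZATION IN BANACH SPACES: DIFFERENTIATED EXPANSIONS AND SHARP REMAINDERS IN THE HÖLDER STABLE CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For problems whose solutions move at most like the square root of the perturbation parameter $u$, Bonnans and Cominetti computed the first term in the expansion of the optimal value $v(u)$, with and without Lagrange multipliers. We give conditions under which both expansions may be differentiated, and we estimate their remainders. We assume $\mathcal C^2$ data, the directional constraint qualification, and Hölder stability of order $1/2$. Suppose that certain rescalings of the linearized constraint converge, as they do under extended polyhedricity or second-order regularity. Suppose also a compactness condition, which is automatic when one of the two spaces is finite dimensional. Then $v$ is locally Lipschitz for small $u>0$, and $v'(u)$ has the expansion obtained by formal differentiation. Without compactness $v$ may be discontinuous. If the rescalings converge uniformly on bounded sets, compactness is not needed and the rate of convergence bounds the remainders. For finitely many scalar constraints and a semidefinite constraint of corank at most $m\ge1$, and data with Lipschitz second derivatives, the remainders gain a factor $O(u^{2^{-m}})$. This exponent is optimal for every $m$.

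**Key words.** sensitivity analysis, optimal value function, square root expansion, remainder estimates, semismoothness, semidefinite programming

**AMS subject classifications.** 49J52, 49K40, 90C22, 90C31

## 1. Introduction.

We are concerned with the family of problems

$$(P_u)\qquad \min_x\{f(x,u): G(x,u)\in K\},\qquad u\ge 0 .$$

Here $X$ and $Y$ are Banach spaces, $K\subset Y$ is closed and convex, and $f:X\times\mathbb R\to\mathbb R$ and $G:X\times\mathbb R\to Y$ are twice continuously differentiable. We write $F(u)$ for the feasible set and $v(u)$ for the optimal value, and we fix a solution $x_0$ of $(P_0)$. Everything below remains valid if the minimization is restricted to a fixed neighborhood of $x_0$.

Let $y_0:=G(x_0,0)$ and $K_0:=K-y_0$, and let $T:=\overline{\mathbb R_+K_0}$ be the tangent cone, with polar $T^\circ$. With all derivatives taken at $(x_0,0)$, put

$$\ell:=f'_x,\quad A:=G'_x,\quad b:=G'_u,\quad q(d):=f'_u+\tfrac12f''_xdd,\quad g(d):=b+\tfrac12G''_xdd .$$

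The critical cone and the sets of Lagrange and singular multipliers are

$$C_0:=\{d:\ell d\le0,\ Ad\in T\},$$
$$\Lambda_0:=\{\lambda\in T^\circ:\ell+A^*\lambda=0\},\qquad \Lambda^s:=\{\lambda\in T^\circ\setminus\{0\}:A^*\lambda=0\}.$$

We work under the directional constraint qualification

$$(DCQ)\qquad 0\in\operatorname{int}\,[AX+(0,\infty)b-K_0].$$

Under weak second-order conditions the solutions of $(P_u)$ may move like $\sqrt u$. For nonlinear programs this situation was analyzed in [11, 6, 9]. In Banach spaces, Bonnans and Cominetti [7, Theorems 3.9 and 4.6] proved that

$$v(u)=v(0)+\tilde a\,u+o(u)\qquad\text{if }\Lambda_0\neq\emptyset, \tag{1.1}$$
$$v(u)=v(0)+\hat a\sqrt u+o(\sqrt u)\qquad\text{if }\Lambda_0=\emptyset, \tag{1.2}$$

where

$$\tilde a=\inf_{d\in C_0}\ \sup_{\lambda\in\Lambda_0}\{q(d)+\langle\lambda,g(d)\rangle\},\qquad \hat a=\inf_{d\in C_0}\{\ell d:\ \langle\lambda,g(d)\rangle\le0\ \ \forall\lambda\in\Lambda^s\}. \tag{1.3}$$

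Besides a second-order condition and the existence of a nearly optimal path, they assume a strengthened form of $(DCQ)$, reflexivity of $X$, weak lower semicontinuity of the Hessians, and a polyhedricity condition on $K$. Expansions of the same form, with a curvature term in the coefficients, were later obtained under $(DCQ)$ for second-order regular sets, which include the semidefinite cone; see [8] and [10, §4.8]. The related theory of directional metric regularity is developed in [1]. More recent work [3, 4, 14] bounds Dini derivatives and directional subdifferentials of the value function in terms of multipliers.

We have not found two natural questions answered in this literature. The first is the size of the remainders in (1.1) and (1.2). The second is whether these formulas describe the marginal cost $v'(u)$ at small *positive* $u$. For tame data such behavior follows from general principles [5]. It is not automatic otherwise: under the hypotheses of [7, Theorem 4.6], $v$ may have jumps accumulating at $0$ (Example 6.3).

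Our main results are Theorems 3.5, 4.2, and 5.2. They assume $(DCQ)$ and a Hölder stability condition $(H)$. For the localized problem, $(H)$ follows from the second-order conditions of [7].

Theorems 3.5 and 4.2 involve the convex sets

$$E_t:=\{(d,z)\in X\times Y:\ tAd+t^2z\in K_0\},\qquad t>0,$$

and their analogues in which the cost is treated as one more constraint. Suppose these sets converge as $t\downarrow0$, either uniformly on bounded sets, or pointwise together with a compactness condition. Then $v$ is locally Lipschitz for small $u>0$, and

$$2\sqrt u\,v'(u)\to\hat a,\qquad\text{and}\qquad v'(u)\to\tilde a\ \text{ if }\Lambda_0\ne\emptyset .$$

The coefficients are the values of limit problems, which reduce to (1.3) in the polyhedric case. The required pointwise convergence holds for the sets $K$ considered in [7, 8], and the compactness condition holds if $X$ or $Y$ is finite dimensional. Reflexivity, weak lower semicontinuity, and the restorability condition of [7] are not used. Under uniform convergence the theorems also bound the remainders of $v$ and $v'$.

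Theorem 5.2 makes these bounds explicit for finitely many scalar constraints and one semidefinite constraint of corank at most $m\ge1$, when the data have Lipschitz second derivatives. If multipliers exist, it gives

$$v(u)=v(0)+\tilde a\,u+O(u^{1+2^{-m}}),\qquad v'(u)=\tilde a+O(u^{2^{-m}}),$$

and there is a parallel statement for (1.2). The exponents are optimal for every $m$. Nonlinear programming corresponds to $m=1$.

The proofs compare $(P_u)$ with $(P_{\gamma^2u})$ through the dilation $(d,z)\mapsto(\gamma d,\gamma^2z)$, which leaves the limit of $E_t$ invariant. Several ingredients are borrowed. The use of Ekeland's principle to restore feasibility goes back to Ioffe [12]. Distances between sets are measured as in Attouch and Wets [2], and the loss of a square root in passing from convex functions to their derivatives is familiar from that theory. Reduction to a cone is taken from [10]. The semidefinite error bound, and the matrix showing that it is sharp, are due to Sturm [17]; see Lourenço [13] for the version with polyhedral constraints.

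In §2 we rescale the problem and prove a correction lemma. The square root expansion is treated in §3, and in §4 the case with multipliers is reduced to it. Semidefinite programs are the subject of §5. The appendix examines the sharpness of the general hypotheses and estimates.

## 2. The rescaled constraints.

Product spaces carry the sum norm, and $C$ denotes constants independent of the small parameter. The stability hypothesis is that, for some $R\ge1$ and all small $u\ge0$,

$$(H)\qquad v(u)=\inf\{f(x,u):\ x\in F(u),\ \|x-x_0\|\le R\sqrt u\}.$$

*Remark.* The second-order conditions of [7] provide $\alpha,\varepsilon>0$ and a bounded set $\Omega$, contained in $\{1\}\times\Lambda_0$ or in $\{0\}\times\Lambda^s$, such that

$$\sup_{(\lambda_0,\lambda)\in\Omega}\{\lambda_0f''_xdd+\langle\lambda,G''_xdd\rangle\}\ge\alpha\quad\text{if }\|d\|=1,\ \ell d\le\varepsilon,\ \operatorname{dist}(Ad,T)<\varepsilon .$$

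With $(DCQ)$, they imply $(H)$ once the minimization is restricted to a small enough ball around $x_0$. Indeed, $v(u)\le v(0)+Cu$ by [7, (1.1)]. If $(H)$ failed for arbitrarily small balls, there would be $(x_n,u_n)\to(x_0,0)$ with $x_0\ne x_n\in F(u_n)$, $f(x_n,u_n)\le v(0)+O(u_n)$, and $u_n=o(\|x_n-x_0\|^2)$. For large $n$ the displayed condition applies to $(x_n-x_0)/\|x_n-x_0\|$. A second-order expansion of the inequality $\lambda_0(f(x_n,u_n)-v(0))+\langle\lambda,G(x_n,u_n)-y_0\rangle\le O(u_n)$ then gives $\alpha\le0$, a contradiction.

We substitute $u=t^2$ and $x=x_0+td$, and set

$$\varphi_t(d):=\frac{f(x_0+td,t^2)-v(0)}{t},\qquad g_t(d):=\frac{G(x_0+td,t^2)-y_0-tAd}{t^2},$$

with $\varphi_0:=\ell$ and $g_0:=g$. Let

$$E_0:=\{P\in X\times Y:\ \operatorname{dist}(P,E_t)\to0\text{ as }t\downarrow0\}.$$

All the sets $E_t$, $t\ge0$, are closed and convex and contain $0$. For $t\ge0$ and $\gamma>0$ put

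$$\Phi_t(d):=(d,g_t(d)),\qquad \mathcal F_t:=\{d:\Phi_t(d)\in E_t\},\qquad D_\gamma(d,z):=(\gamma d,\gamma^2z).$$

Thus $F(t^2)=x_0+t\mathcal F_t$ for $t>0$. A *cluster point* of $(E_t)$ is a limit of points $P_n\in E_{t_n}$ with $t_n\downarrow0$. For $r>0$ we define

$$\delta_r^-(t):=\sup_{P\in E_t,\ \|P\|\le r}\operatorname{dist}(P,E_0),\qquad \delta_r^+(t):=\sup_{P\in E_0,\ \|P\|\le r}\operatorname{dist}(P,E_t).$$

DEFINITION 2.1. *The conditions of uniform convergence, pointwise convergence, and compactness are the following.*

$(UC)$ *For every $r$, $\delta_r^\pm(t)\to0$ as $t\downarrow0$.*

$(PC)$ *Every cluster point $(d,z)$ of $(E_t)$ with $\ell d\le0$ belongs to $E_0$.*

$(CP)$ *Let $u_n\downarrow0$ and $x_n=x_0+\sqrt{u_n}\,d_n\in F(u_n)$, with $d_n$ bounded and $f(x_n,u_n)=v(u_n)+o(u_n)$. Then $(d_n+N,g(d_n))$ has a convergent subsequence in $(X/N)\times Y$, where $N:=\ker A\cap\ker\ell$.*

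Condition $(CP)$ holds if $X$ or $Y$ is finite dimensional. It also holds if all such sequences $d_n$ are relatively compact.

To measure the smoothness of the data, fix a concave nondecreasing function $\kappa$, with $\kappa(0)=\kappa(0+)=0$ and $\kappa(t)\ge t$, such that near $(x_0,0)$

$$\|(f,G)''(x,u)-(f,G)''(x_0,0)\|\le C\kappa(\|x-x_0\|+|u|).$$

Such a function always exists. If the second derivatives are Lipschitz, we take $\kappa(t)=t$.

LEMMA 2.2. *The following properties hold.*

$(P1)$ $D_\gamma E_{\gamma t}=E_t$ *for all $t\ge0$ and $\gamma>0$.*

$(P2)$ *$(DCQ)$ holds iff there are $\rho,c>0$ such that*

$$\text{for each }\|y\|\le\rho\text{ there is }\|w\|\le c\text{ with }b+y+Aw\in cK_0. \tag{2.1}$$

$(P3)$ *Under $(DCQ)$, if $0\le t\le\min(1,c^{-1/2})$, $P\in E_t$, $s\in[0,1]$, and $\|y\|\le\rho$, then*

$$\operatorname{dist}(P+s(0,b+y),E_t)\le ct(1+\|P\|).$$

$(P4)$ *Uniformly on bounded subsets of $X$, for small $t>0$,*

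$$\|g_t-g\|+\|g_t'-g'\|+t\|\partial_tg_t\|\le C\kappa(t),\qquad |\varphi_t-\ell|+\|\varphi'_t-\ell\|+t|\partial_t\varphi_t|\le Ct .$$

*Proof.* Property $(P1)$ is immediate for $t>0$, and it passes to the limit.

For $(P2)$, it is clear that (2.1) implies $(DCQ)$. Conversely, consider the multifunction $(w,\alpha)\mapsto Aw+\alpha b-K_0$, defined for $\alpha\ge0$. Its graph is closed and convex, and $0$ is interior to its range. By the Robinson–Ursescu theorem (see [10, §2.3]) it maps neighborhoods of $(0,0)$ onto neighborhoods of $0$. Hence, for some $\rho>0$, every $\|y\|\le\rho$ satisfies $y+Aw_1+\alpha b\in K_0$ with $\|w_1\|\le1$ and $\alpha\in[0,1]$. By $(DCQ)$ we also have $Aw_0+\alpha_0b\in K_0$ for some $w_0$ and $\alpha_0>0$. Adding $(1-\alpha)/\alpha_0$ times this relation gives (2.1) with $c=1+(1+\|w_0\|)/\alpha_0$.

For $(P3)$ with $t>0$, take $w$ from (2.1). Convexity of $K_0$ gives

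$$(1-sct^2)P+s(tw,b+y)\in E_t, \tag{2.2}$$

and the estimate follows. The case $t=0$ is obtained in the limit.

Finally, $(P4)$ follows from Taylor's formula and the identities

$$t\,\partial_tg_t(d)=g_t'(d)d-2g_t(d)+2G'_u(x_0+td,t^2),$$
$$t\,\partial_t\varphi_t(d)=\varphi_t'(d)d-\varphi_t(d)+2tf'_u(x_0+td,t^2),$$

since $g'(d)d-2g(d)+2b=0$. □

We now relate Definition 2.1 to known conditions. As in [7], let

$$T_2^K(d):=\{z:\operatorname{dist}(tAd+t^2z,K_0)=o(t^2)\}.$$

*Extended polyhedricity* (of the second kind) means that $0\in T_2^K(d)$ for all $d$ in a dense subset of $C_0$. It holds under the hypotheses of either main theorem of [7]. By *second-order regularity* [8, 10] we mean the following property: if $d\in C_0$ and $t_nAd+t_n^2(Aw_n+z_n)\in K_0$, with $t_n\downarrow0$, $t_nw_n\to0$, and $z_n$ convergent, then $\operatorname{dist}(Aw_n+z_n,T_2^K(d))\to0$.

When $K_0$ is a cone we also use the primal and dual error bound moduli

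$$\omega(t):=\sup\{\operatorname{dist}(d,A^{-1}K_0):\ \|d\|\le1,\ \operatorname{dist}(Ad,K_0)\le t\},$$
$$\omega^*(t):=\sup\{\operatorname{dist}(\lambda,K_0^\circ\cap\ker A^*):\ \lambda\in K_0^\circ,\ \|\lambda\|\le1,\ \|A^*\lambda\|\le t\}.$$

PROPOSITION 2.3. *Let $Z:=\overline{T-AX}$.*

(i) *Extended polyhedricity implies $(PC)$, and then $\{(d,z)\in E_0:\ell d\le0\}=C_0\times Z$.*

(ii) *Second-order regularity implies $(PC)$.*

(iii) *If $K_0$ is a cone, then $E_0=A^{-1}K_0\times Z$, $\delta_r^-\le r\omega$, and $\delta_r^+\le r\omega^*$.*

*Proof.* If $(d,z)\in E_t$ with $t>0$, then $Ad+tz\in T$ and $z\in T-AX$. So all cluster points lie in $A^{-1}T\times Z$.

If $z=\beta k-Aw$ with $k\in K_0$ and $\beta\ge0$, then $(tw,z)\in E_t$ for small $t$. Hence the closed convex set $E_0$ contains the cone $\{0\}\times Z$, and is therefore stable under addition of this cone. Since $E_0$ also contains $\{d\}\times T_2^K(d)$, we get

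$$\{d\}\times\overline{T_2^K(d)+Z}\subset E_0\qquad\text{for all }d. \tag{2.3}$$

This proves (i) and the formula for $E_0$ in (iii).

For (ii), let $E_{t_n}\ni(d_n,z_n)\to(d,z)$ with $\ell d\le0$, so that $d\in C_0$. Second-order regularity with $w_n:=(d_n-d)/t_n$ gives $z\in\overline{T_2^K(d)-AX}$, and (2.3) applies.

In (iii), the bound on $\delta_r^-$ follows from the first sentence of the proof. For the other bound, note that the polar of the cone $E_t$ is $\{(t^{-1}A^*\lambda,\lambda):\lambda\in K_0^\circ\}$. For $(d,z)\in E_0$ we have $Ad\in K_0$, so the dual formula for the distance gives

$$\operatorname{dist}((d,z),E_t)\le\sup\{\langle\lambda,z\rangle:\ \lambda\in K_0^\circ,\ \|\lambda\|\le1,\ \|A^*\lambda\|\le t\}.$$

The elements of $K_0^\circ\cap\ker A^*$ are nonpositive on $Z$, so the right side is at most $\|z\|\omega^*(t)$. □

The next lemma is our main tool. It gives a linear error bound for the rescaled constraint, uniformly in $t$, at points where one fixed contraction nearly preserves feasibility. This holds even though $(P_0)$ need not satisfy Robinson's condition.

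LEMMA 2.4. *Assume $(DCQ)$. For each $r\ge1$ there are $\gamma_0\in[\frac12,1)$, $\eta>0$, and $C$ with the following property. Let $0\le t\le\eta$ and $\|\bar d\|\le r$. Let $\Psi$ be a $\mathcal C^1$ mapping into $X\times Y$ such that $\|\Psi-\Phi_0\|+\|\Psi'-\Phi_0'\|\le\eta$ on the closed unit ball around $\bar d$. If*

$$\operatorname{dist}(D_{\gamma_0}\Phi_0(\bar d),E_t)\le\eta\quad\text{and}\quad\varepsilon:=\operatorname{dist}(\Psi(\bar d),E_t)\le\eta,$$

*then there is $d$ in that ball with $\Psi(d)\in E_t$ and $\|d-\bar d\|\le C\varepsilon$.*

*Proof.* Let $M\ge1$ bound $\|g\|$ and $\|g'\|$ on the ball of radius $r$, and set

$$\theta:=\min\Big(\frac12,\frac\rho M\Big),\qquad \gamma_0:=1-\theta,\qquad k:=\min\Big(\frac14,\frac{\rho}{8Mr}\Big).$$

Take $\eta<k$. Below, $O(\eta)$ involves only constants that depend on $r$ and on the data.

Apply Ekeland's principle to $\psi:=\operatorname{dist}(\Psi(\cdot),E_t)$ on the unit ball around $\bar d$. We obtain $d$, with $\|d-\bar d\|\le\varepsilon/k<1$, that minimizes $\psi+k\|\cdot-d\|$. It suffices to show that $\psi(d)=0$ when $\eta$ is small.

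Suppose that $\psi(d)>0$. The continuous convex function $h\mapsto\operatorname{dist}(\Psi(d)+\Psi'(d)h,E_t)+k\|h\|$ is minimal at $0$. So there is a subgradient $\mu=(d^*,z^*)$ of $\operatorname{dist}(\cdot,E_t)$ at $\Psi(d)$ with $\|\Psi'(d)^*\mu\|\le k$. As $\Psi(d)\notin E_t$, we have $\max(\|d^*\|,\|z^*\|)=1$.

Put $\bar P:=\Phi_0(\bar d)$. Then $\Psi(d)=\bar P+O(\eta)$ and $\Psi'(d)=\Phi_0'(\bar d)+O(\eta)$. For small $\eta$ this yields

$$\|\Phi_0'(\bar d)^*\mu\|=\|d^*+g'(\bar d)^*z^*\|\le2k,\qquad\text{hence}\qquad\|z^*\|\ge\frac1{2M}. \tag{2.4}$$

For $\|y\|\le\rho$ consider $P:=D_{\gamma_0}\bar P+2\theta(0,b+y)$. By hypothesis and $(P3)$, $\operatorname{dist}(P,E_t)=O(\eta)$. The subgradient inequality therefore gives $\langle\mu,P-\bar P\rangle\le O(\eta)$. Since $g'(\bar d)\bar d=2(g(\bar d)-b)$,

$$P-\bar P=-\theta\,\Phi_0'(\bar d)\bar d+(0,\ \theta^2g(\bar d)+2\theta y).$$

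Maximizing over $y$, we find

$$2\theta\rho\|z^*\|\le2\theta kr+\theta^2M\|z^*\|+O(\eta).$$

With $\theta M\le\rho$ and (2.4), this gives $\theta\rho/(2M)\le\theta\rho/(4M)+O(\eta)$, which is false for small $\eta$. □

## 3. The square root expansion.

Throughout this section we assume $(DCQ)$. No assumption is made on $\Lambda_0$. We study

$$W(t):=\frac{v(t^2)-v(0)}t=\inf\{\varphi_t(d):d\in\mathcal F_t\}$$

by comparison with the limit problem

$$(\hat P)\qquad \min_d\{\ell d:\ (d,g(d))\in E_0\},$$

whose value we denote by $\hat a$. By $(P3)$, $0\in\mathcal F_0$, so $\hat a\le0$. Under extended polyhedricity, Proposition 2.3(i) and the bipolar theorem show that $\hat a$ is given by (1.3).

When $(H)$ holds, we fix $r_0$ such that $\|\Phi_t(d)\|\le r_0$ for $\|d\|\le R+2$ and small $t\ge0$. We then write $\delta^\pm:=\delta^\pm_{4(r_0+1)}$ and $\delta:=\max(\delta^-,\delta^+)$.

### 3.1. Upper and lower estimates of the cost.

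PROPOSITION 3.1. *For each $e\in\mathcal F_0$ and small $t>0$ there is $d_t\in\mathcal F_t$ with*

$$\|d_t-e\|\le C\,[\operatorname{dist}(\Phi_0(e),E_t)+\kappa(t)].$$

*In particular $\limsup_{t\downarrow0}W(t)\le\hat a$. Under $(UC)$, the constant and the range of $t$ are uniform for $e$ in a bounded set.*

*Proof.* By $(P1)$, both $\Phi_0(e)$ and $D_{\gamma_0}\Phi_0(e)$ belong to $E_0$. Their distances to $E_t$ tend to $0$, uniformly for bounded $e$ under $(UC)$. Apply Lemma 2.4 with $\bar d=e$ and $\Psi=\Phi_t$, and use $(P4)$. □

PROPOSITION 3.2. *Let $d\in\mathcal F_t$ with $\|d\|\le R$. If $t$ and $\varepsilon:=\operatorname{dist}(\Phi_t(d),E_0)$ are small enough, there is $e\in\mathcal F_0$ with $\|e-d\|\le C(\varepsilon+\kappa(t))$. The constant and the thresholds do not depend on $d$.*

*Proof.* The map $D_{\gamma_0}$ is a contraction that preserves $E_0$. So $\Phi_0(d)$ and $D_{\gamma_0}\Phi_0(d)$ are both within $\varepsilon+C\kappa(t)$ of $E_0$. Apply Lemma 2.4 to the set $E_0$ with $\Psi=\Phi_0$. □

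Under $(H)$, $W$ is bounded below near $0$. By Proposition 3.1, $\hat a$ and $W(t)$ are then finite. Moreover, $W(t)$ is the infimum of $\varphi_t$ over the nonempty set

$$\mathcal M_t:=\{d\in\mathcal F_t:\ \|d\|\le R,\ \varphi_t(d)\le W(t)+t^2\}.$$

For $0<\gamma\le2$ define

$$\Delta_\gamma(t):=\sup_{d\in\mathcal M_t}\operatorname{dist}(D_\gamma\Phi_t(d),E_t),\qquad \Delta(t):=\sup_{d\in\mathcal M_t}\operatorname{dist}(\Phi_t(d),E_0).$$

LEMMA 3.3. *Assume $(H)$, and either $(UC)$ or both $(PC)$ and $(CP)$. Then $\Delta(t)\to0$, and $\Delta_\gamma(t)\to0$ for each $\gamma\in(0,2]$. Under $(UC)$, for small $t$ we have $\Delta\le\delta^-$ and $\Delta_\gamma\le5\delta$ for all such $\gamma$.*

*Proof.* Under $(UC)$, the first bound holds by definition. For the second, approximate $\Phi_t(d)$ by a point $P\in E_0$ of norm at most $r_0+1$. Since $D_\gamma P\in E_0$ and $\|D_\gamma\|\le4$, we get $\Delta_\gamma\le4\delta^-+\delta^+$.

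Now assume $(PC)$ and $(CP)$, and let $t_n\downarrow0$ and $d_n\in\mathcal M_{t_n}$. Along a subsequence there are $h_n\in N$ with $\Phi_{t_n}(d_n)-(h_n,0)\to P=(d,z)$. Every $E_t$, $t\ge0$, is invariant under translation by $N\times\{0\}$, so $P$ is a cluster point. Also $\ell d=\lim W(t_n)\le0$ by Proposition 3.1. Hence $P\in E_0$, and $D_\gamma P\in E_0$ by $(P1)$. By the same invariance, $\operatorname{dist}(\Phi_{t_n}(d_n),E_0)$ and $\operatorname{dist}(D_\gamma\Phi_{t_n}(d_n),E_{t_n})$ tend to $0$ along the subsequence. As the sequences were arbitrary, the result follows. □

### 3.2. Comparison of nearby parameters and the main result.

Let $\xi_t(d):=(d,2g_t(d))$ be the derivative of $\gamma\mapsto D_\gamma\Phi_t(d)$ at $\gamma=1$. For $0<\theta\le1$ put

$$\varepsilon_\pm(t,\theta):=\frac1\theta\sup_{d\in\mathcal M_t}\operatorname{dist}(\Phi_t(d)\pm\theta\xi_t(d),E_t).$$

Since $\Phi_t(d)$ lies in the convex set $E_t$, this quantity is nondecreasing in $\theta$ and is at most $2r_0$.

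From now on, a statement about the derivative of a locally Lipschitz function is understood at every point where the derivative exists, hence almost everywhere.

PROPOSITION 3.4. *Under the hypotheses of Lemma 3.3, $W$ is locally Lipschitz on some interval $(0,t_0)$. On this interval, with $C$ independent of $\theta\in(0,1]$,*

$$-C[\kappa(t)+\varepsilon_-(t,\theta)]\le tW'(t)\le C[\kappa(t)+\varepsilon_+(t,\theta)]. \tag{3.1}$$

*Proof.* Let $d\in\mathcal M_t$ and $\gamma=1\pm s$ with $0<s\le\frac12$, and set $\Psi:=D_\gamma\Phi_{\gamma t}$. By $(P1)$, $\Psi(d')\in E_t$ iff $d'\in\mathcal F_{\gamma t}$.

By $(P4)$ and $\kappa(2t)\le2\kappa(t)$, on the unit ball around $d$ we have

$$\|\Psi-\Phi_0\|+\|\Psi'-\Phi_0'\|\le C(s+\kappa(t)).$$

The bound on $\partial_tg_t$ gives $\|\Phi_{\gamma t}(d)-\Phi_t(d)\|\le Cs\kappa(t)$. Furthermore,

$$D_{1\pm s}\Phi_t(d)=\Phi_t(d)\pm s\,\xi_t(d)+(0,s^2g_t(d)). \tag{3.2}$$

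Therefore

$$\operatorname{dist}(\Psi(d),E_t)\le Cs\,[s+\kappa(t)+\varepsilon_\pm(t,s)].$$

Finally, $\operatorname{dist}(D_{\gamma_0}\Phi_0(d),E_t)\le\Delta_{\gamma_0}(t)+C\kappa(t)$, which tends to $0$.

Thus Lemma 2.4 applies for all $s\le s_0$ and $t<t_0$, where $s_0,t_0>0$ do not depend on $d$. It provides $d'\in\mathcal F_{\gamma t}$ with $\|d'-d\|\le C\operatorname{dist}(\Psi(d),E_t)$. By $(P4)$,

$$W(\gamma t)\le\varphi_{\gamma t}(d')\le\varphi_t(d)+C\|d'-d\|+Cst .$$

Taking the infimum over $d\in\mathcal M_t$, we obtain

$$W((1\pm s)t)\le W(t)+Cs\,[s+\kappa(t)+\varepsilon_\pm(t,s)]. \tag{3.3}$$

In particular, $W(t')-W(t)\le C|t'-t|/t$ whenever $|t'-t|\le s_0t$. Exchanging $t$ and $t'$ shows that $W$ is locally Lipschitz. To get (3.1), use $\varepsilon_\pm(t,s)\le\varepsilon_\pm(t,\theta)$ for $s\le\theta$ in (3.3), divide by $s$, and let $s\downarrow0$. □

We can now state our refinement of the expansion (1.2). In the estimates, $\delta^\pm$, $\delta$, and $\kappa$ are evaluated at $t=\sqrt u$, and $u>0$ is small.

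THEOREM 3.5. *Assume $(DCQ)$, $(H)$, and either $(UC)$ or both $(PC)$ and $(CP)$.*

(a) *The value $\hat a$ is finite, $v$ is locally Lipschitz on some interval $(0,u_0)$, and*

$$v(u)=v(0)+\hat a\sqrt u+o(\sqrt u),\qquad 2\sqrt u\,v'(u)=\hat a+o(1).$$

(b) *Under $(UC)$,*

$$-C(\delta^-+\kappa)\le\frac{v(u)-v(0)}{\sqrt u}-\hat a\le C(\delta^++\kappa),\qquad |2\sqrt u\,v'(u)-\hat a|\le C(\sqrt\delta+\kappa).$$

(c) *If $(UC)$ holds and $K_0$ is a cone, then*

$$-C(\delta^-+\kappa)\le2\sqrt u\,v'(u)-\hat a\le C(\delta^++\kappa).$$

(d) *Under $(UC)$, let $x=x_0+\sqrt u\,d\in F(u)$ with $\|d\|\le R$ and $f(x,u)\le v(u)+\varepsilon\sqrt u$. Then there is a feasible point $e$ of $(\hat P)$ with*

$$\|d-e\|\le C(\delta^-+\kappa),\qquad \ell e\le\hat a+\varepsilon+C(\delta+\kappa).$$

*Proof.* We begin with the value. By Proposition 3.2, each $d\in\mathcal M_t$ is within $C(\Delta+\kappa)$ of a point of $\mathcal F_0$. Hence $W(t)\ge\hat a-C(\Delta+\kappa)$. With Proposition 3.1 and Lemma 3.3, this gives $W(t)\to\hat a$ and the lower bound on the value in (b).

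The points of $\mathcal F_0$ just obtained have norm at most $R+1$, and their cost tends to $\hat a$. So $\hat a$ is the infimum of $\ell e$ over $e\in\mathcal F_0$ with $\|e\|\le R+1$. Under $(UC)$, Proposition 3.1 gives $W(t)\le\ell e+C(\delta^++\kappa)$ for all these $e$. This proves the upper bound on the value in (b). Assertion (d) follows from that bound and Proposition 3.2.

We turn to the derivative. By Proposition 3.4, $v$ is locally Lipschitz for small $u>0$, and

$$2\sqrt u\,v'(u)=W(t)+tW'(t).$$

It remains to estimate $tW'(t)$. For $0<\theta<1$, identity (3.2) gives

$$\varepsilon_\pm(t,\theta)\le\frac{\Delta_{1\pm\theta}(t)}\theta+r_0\theta .$$

By (3.1) and Lemma 3.3, $\limsup_{t\downarrow0}|tW'(t)|\le C\theta$ for every such $\theta$. This proves (a). Under $(UC)$, choose $\theta=\sqrt{\delta(t)}$, or let $\theta\downarrow0$ if $\delta(t)=0$. This completes (b).

For (c), note that $E_t$ is a convex cone containing $A^{-1}K_0\times\{0\}$, and that $E_0=A^{-1}K_0\times Z$. Let $d\in\mathcal M_t$, $P=(d,z)=\Phi_t(d)$, and $\xi=\xi_t(d)$. Then

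$$P-\tfrac12\xi=(\tfrac12d,0),\qquad P+\xi=2P+(0,z).$$

Since $\operatorname{dist}(d,A^{-1}K_0)\le\delta^-$, the first identity gives $\varepsilon_-(t,\frac12)\le\delta^-$. Since $z\in K_0-AX$, we have $(0,z)\in E_0$, and the second identity gives $\varepsilon_+(t,1)\le\delta^+$. Now (c) follows from (3.1) and (b). □

## 4. The first-order expansion when multipliers exist.

We now assume $\Lambda_0\ne\emptyset$ and treat the cost as an additional constraint. The construction of §2, applied to the set $\mathbb R_-\times K_0$ and the operator $(\ell,A)$, gives

$$\tilde E_t:=\{(d,s,z)\in X\times\mathbb R\times Y:\ \ell d+ts\le0,\ (d,z)\in E_t\},\qquad t>0,$$

with limit set $\tilde E_0$ and moduli $\tilde\delta_r^\pm$. Let $(\widetilde{UC})$ denote condition $(UC)$ for these sets. Let $(\widetilde{PC})$ mean that all their cluster points lie in $\tilde E_0$. The limit problem is

$$(\tilde P)\qquad\min_{d,\sigma}\{\sigma:\ (d,\ q(d)-\sigma,\ g(d))\in\tilde E_0\},$$

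and $\tilde a$ denotes its value.

PROPOSITION 4.1. *Let $\Lambda_0\neq\emptyset$. Extended polyhedricity and second-order regularity each imply $(\widetilde{PC})$. In the first case $\tilde a$ is given by (1.3).*

*Proof.* For $d\in C_0$ we have $\ell d=0$, so the second-order set of the enlarged system is $\mathbb R_-\times T_2^K(d)$. Both properties therefore pass to the enlarged system with zero cost, whose critical cone is $C_0$. Proposition 2.3 gives $(\widetilde{PC})$.

In the polyhedric case it also gives $\tilde E_0=C_0\times\tilde Z$, where $\tilde Z$ is the closure of $\mathbb R_-\times T-(\ell,A)X$. The polar of $\tilde Z$ consists of the pairs $(\alpha,\lambda)\in\mathbb R_+\times T^\circ$ with $\alpha\ell+A^*\lambda=0$. As $\Lambda_0\ne\emptyset$, the pairs with $\alpha>0$ are dense in this cone. Thus $(s,z)\in\tilde Z$ iff $s+\langle\lambda,z\rangle\le0$ for all $\lambda\in\Lambda_0$, which yields (1.3). □

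The next theorem refines the expansion (1.1). In it, $\tilde\delta^\pm$ stands for $\tilde\delta_r^\pm$ with a fixed, sufficiently large $r$, and $\tilde\delta:=\max(\tilde\delta^-,\tilde\delta^+)$. All moduli are again evaluated at $\sqrt u$, for small $u>0$.

THEOREM 4.2. *Assume $\Lambda_0\ne\emptyset$, $(DCQ)$, $(H)$, and either $(\widetilde{UC})$ or both $(\widetilde{PC})$ and $(CP)$.*

(a) *The value $\tilde a$ is finite, $v$ is Lipschitz on some interval $[0,u_0]$, and*

$$\frac{v(u)-v(u')}{u-u'}\to\tilde a\qquad\text{as }u,u'\to0,\quad 0\le u'<u .$$

(b) *Under $(\widetilde{UC})$,*

$$-C(\tilde\delta^-+\kappa)\le\frac{v(u)-v(0)}u-\tilde a\le C(\tilde\delta^++\kappa),\qquad|v'(u)-\tilde a|\le C(\tilde\delta^{1/2}+\kappa).$$

(c) *If $(\widetilde{UC})$ holds and $K_0$ is a cone, then*

$$-C(\tilde\delta^-+\kappa)\le v'(u)-\tilde a\le C(\tilde\delta^++\kappa).$$

(d) *Under $(\widetilde{UC})$, let $x=x_0+\sqrt u\,d\in F(u)$ with $\|d\|\le R$ and $f(x,u)\le v(u)+\varepsilon u$, where $\varepsilon\le\rho/2$. Then there is a feasible point $(e,\sigma)$ of $(\tilde P)$ with*

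$$\|d-e\|\le C(\tilde\delta^-+\kappa),\qquad\sigma\le\tilde a+\varepsilon+C(\tilde\delta+\kappa).$$

*Proof.* Put $L:=|f'_u|+\rho+c\|\ell\|$ and consider the auxiliary problem

$$(\bar P_u)\qquad\min_{x,\tau}\{-\tau:\ f(x,u)-v(0)-Lu+\tau^2\le0,\ \ G(x,u)\in K\}.$$

We mark the objects attached to it with a bar. The point $(x_0,0)$ solves $(\bar P_0)$. The sets $\bar E_t$ are the sets $\tilde E_t$ with one additional free coordinate, so they inherit the convergence hypotheses and the moduli. By the choice of $L$, property (2.1) holds for $(\bar P_u)$ with the same $\rho$ and $c$.

A pair $(d,\tau)$ is feasible for the limit problem of $(\bar P_u)$ iff $(d,L-\tau^2)$ is feasible for $(\tilde P)$. By $(P3)$, the pair $(0,\sqrt\rho)$ is feasible. So the value of that limit problem is

$$\bar a=-\sqrt{L-\tilde a}\le-\sqrt\rho .$$

By Proposition 3.1, $\bar v(u)<0$ for small $u>0$, and consequently

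$$v(u)=v(0)+Lu-\bar v(u)^2. \tag{4.1}$$

Next we check $(H)$ for $(\bar P_u)$. Let $\lambda\in\Lambda_0$. For $x\in F(u)$ with $\|x-x_0\|\le R\sqrt u$,

$$f(x,u)-v(0)\ge f(x,u)-v(0)+\langle\lambda,G(x,u)-y_0\rangle\ge-Cu .$$

Hence $|\bar v(u)|\le C\sqrt u$. The value $\bar v(u)$ is approached by pairs $(x,\tau)$ with $x$ as above and

$$\tau=\big(Lu-f(x,u)+v(0)\big)^{1/2}\le|\bar v(u)|. \tag{4.2}$$

So $(H)$ holds for $(\bar P_u)$.

If $(x_n,\tau_n)$ is $o(u_n)$-optimal for $(\bar P_{u_n})$, then $x_n$ is $o(u_n)$-optimal for $(P_{u_n})$, by (4.1). The additional coordinates are bounded real numbers, so $(CP)$ is inherited too.

Theorem 3.5 thus applies to $(\bar P_u)$. In particular $\bar a$, and hence $\tilde a$, is finite. From (4.1), with $t=\sqrt u$,

$$\frac{v(u)-v(0)}u-\tilde a=|\bar W(t)+\bar a|\,(\bar W(t)-\bar a),\qquad v'(u)-\frac{v(u)-v(0)}u=|\bar W(t)|\,t\bar W'(t).$$

The factors in absolute value are bounded, and $t\bar W'(t)$ was estimated from each side in the proof of Theorem 3.5. This gives (b), (c), and $v'(u)\to\tilde a$. Since $v$ is continuous at $0$ and locally Lipschitz for small $u>0$, integration gives (a).

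For (d), the number $\tau$ in (4.2) is well defined for small $u$, because $\bar a^2\ge\rho$ and $\varepsilon\le\rho/2$. Proposition 3.2 gives a feasible pair $(e,\tau')$ of the limit problem within $C(\tilde\delta^-+\kappa)$ of $(d,\tau/\sqrt u)$. Take $\sigma:=L-\tau'^2$ and use (b). □

## 5. Nonlinear and semidefinite programs.

Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices and $\mathbb S^n_+$ its positive semidefinite cone. We need the following form of the error bound of [17, 13]. A short proof is included for completeness.

LEMMA 5.1. *Let $\mathcal Q$ be a polyhedral cone in a Euclidean space, and let $J$ be a linear map from that space to $\mathbb S^m$, $m\ge1$. Put $\mathcal S:=\{x\in\mathcal Q:Jx\succeq0\}$. There is $C$ such that*

$$\operatorname{dist}(x,\mathcal S)\le C\varepsilon^{2^{1-m}}\quad\text{whenever }\|x\|\le1,\ \operatorname{dist}(x,\mathcal Q)\le\varepsilon,\ Jx\succeq-\varepsilon I .$$

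*Proof.* We may assume $\varepsilon\le1$. After projecting on $\mathcal Q$ and changing $\varepsilon$ by a constant factor, we may also assume $x\in\mathcal Q$. For $m=1$ the claim is Hoffman's error bound for linear inequalities. Let $m\ge2$. If $J\bar x\succ0$ for some $\bar x\in\mathcal Q$, then $x+C\varepsilon\bar x\in\mathcal S$ and we are done.

Otherwise, separation gives $0\ne\Lambda\succeq0$ with $\langle\Lambda,J\cdot\rangle\le0$ on $\mathcal Q$. Let $e$ be a unit eigenvector of $\Lambda$ with positive eigenvalue, and put $S:=Jx+\varepsilon I\succeq0$. Then

$$e^\top Se\le C\langle\Lambda,S\rangle\le C\varepsilon,\qquad \|Se\|^2\le\|S\|\,e^\top Se\le C\varepsilon .$$

Thus $\|(Jx)e\|\le C\sqrt\varepsilon$. In particular, $\mathcal S$ lies in the polyhedral cone $\mathcal Q':=\{x\in\mathcal Q:(Jx)e=0\}$. By Hoffman's bound, $\operatorname{dist}(x,\mathcal Q')\le C\sqrt\varepsilon$. On $\mathcal Q'$, the condition $Jx\succeq0$ involves only the compression of $Jx$ to $e^\perp$. Induction on $m$, with $C\sqrt\varepsilon$ in place of $\varepsilon$, completes the proof. □

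THEOREM 5.2. *Let $X$ be a Banach space and $K=\mathcal P\times\mathbb S^n_+$, where $\mathcal P$ is a convex polyhedron in a finite-dimensional space. Let $m\ge1$, and suppose the matrix component of $y_0$ has a kernel of dimension at most $m$. Assume $(DCQ)$, $(H)$, and that $f$ and $G$ have locally Lipschitz second derivatives. Then $v$ is locally Lipschitz for small $u>0$, and there is a number $\hat a\le0$ with*

$$v(u)=v(0)+\hat a\sqrt u+O(u^{1/2+2^{-m}}),\qquad 2\sqrt u\,v'(u)=\hat a+O(u^{2^{-m}}).$$

*If $\Lambda_0\ne\emptyset$, there is a number $\tilde a$ with*

$$v(u)=v(0)+\tilde a\,u+O(u^{1+2^{-m}}),\qquad v'(u)=\tilde a+O(u^{2^{-m}}).$$

*For every $m$, none of the four terms $O(\cdot)$ can be replaced by $o(\cdot)$ in this class of problems.*

*Proof.* We may take $m$ to be the dimension of the kernel. (If the kernel is trivial, the matrix constraint is inactive, and Hoffman's bound replaces Lemma 5.1.) In a suitable basis $y_0=(p_0,\operatorname{diag}(S_0,0))$ with $S_0\succ0$. Define

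$$\Xi(p,S):=(p-p_0,\ S_{22}-S_{21}S_{11}^{-1}S_{12}).$$

Near $y_0$, we have $y\in K$ iff $\Xi(y)$ lies in the cone $T_{\mathcal P}(p_0)\times\mathbb S^m_+$. The derivative $\Xi'(y_0)(p,S)=(p,S_{22})$ is onto and maps $K_0$ into this cone. So replacing $G$ by $\Xi\circ G$ preserves (2.1). It also preserves $(H)$ and the smoothness of the data. It preserves the existence of multipliers as well, since their matrix components are supported on the lower right block.

We may therefore assume that $K_0$ is the product of a polyhedral cone and $\mathbb S^m_+$. Apply Lemma 5.1 in the finite-dimensional space $X/\ker A$, with $\mathcal Q$ defined by the polyhedral constraints. Apply it also in $Y^*$, with

$$\mathcal Q=\{(\lambda_1,\lambda_2):\lambda_1\in T_{\mathcal P}(p_0)^\circ,\ A^*\lambda=0\},\qquad J\lambda=-\lambda_2 .$$

In both cases Hoffman's bound controls the distance to $\mathcal Q$, and we get $\omega(t)+\omega^*(t)\le Ct^{2^{1-m}}$. The enlarged system of §4 has the same form. By Proposition 2.3(iii), all the moduli $\delta^\pm_r$ and $\tilde\delta_r^\pm$ are $O(t^{2^{1-m}})=O(u^{2^{-m}})$. The expansions now follow from parts (b) and (c) of Theorems 3.5 and 4.2, with $\kappa(t)=t$. The coefficients are given by (1.3) for the reduced data.

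To prove sharpness for $m=1$, take the constraint $x^2\le u$ on $\mathbb R$. The costs $-x-x^2$ and $-x^2-x^3$ give $v(u)=-\sqrt u-u$ and $v(u)=-u-u^{3/2}$, respectively.

For $m\ge2$ we use Sturm's matrix. For $x\in\mathbb R^m$ put $x_{m+1}:=u$. Let $S(x,u)$ be the symmetric matrix with first row $(x_1,\dots,x_m)$, diagonal entries $S_{kk}=x_{k+1}$ for $2\le k\le m$, and zeros in the remaining positions. Consider the constraints

$$x_1^2\le u,\qquad S(x,u)\succeq0. \tag{5.1}$$

Since $S((m,1,\dots,1),1)\succ0$, condition $(DCQ)$ holds. With $t=\sqrt u$, feasible points satisfy $0\le x_1\le t$ and $x_k^2\le tx_{k+1}$ for $2\le k\le m$. So $(H)$ holds, and $|x_2|\le t^{1+2^{1-m}}$. Conversely, take $x_1=t$ and $x_k=(tx_{k+1}/m)^{1/2}$ for $k=m,\dots,2$. This point is feasible by the Schur complement criterion, and it has $x_2\ge t^{1+2^{1-m}}/m$.

For the cost $-x_1-x_2$ it follows that

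$$\tfrac1m u^{1/2+2^{-m}}\le-v(u)-\sqrt u\le u^{1/2+2^{-m}}.$$

For the cost $-x_1(x_1+x_2)$ we have $0\in\Lambda_0$, and

$$\tfrac1m u^{1+2^{-m}}\le-v(u)-u\le u^{1+2^{-m}}.$$

So the two estimates for $v$ are sharp. A better estimate for $v'$ would contradict them after integration. □

In these examples the critical cone lies in the first coordinate axis. The multiplier of the constraint $x_1^2\le u$ therefore shows that they also satisfy the second-order conditions of [7].

Under Robinson's condition the estimates are uniform in the direction of perturbation. We obtain semismoothness of order $2^{-m}$, in the sense of [15], without uniqueness of multipliers or Lipschitz stability of solutions.

COROLLARY 5.3. *Let $X$, $K$, and $m$ be as in Theorem 5.2. Let $f$ and $G$ depend on a parameter $p\in\mathbb R^k$ and have locally Lipschitz second derivatives. Assume $0\in\operatorname{int}(AX-K_0)$. Assume also that, for small $p$, the optimal value $V(p)$ is the infimum over the feasible points with $\|x-x_0\|\le R\|p\|^{1/2}$. Then $V$ is Lipschitz near $0$ and directionally differentiable at $0$, and*

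$$|V(p)-V(0)-V'(0;p)|+|\langle\zeta,p\rangle-V'(0;p)|\le C\|p\|^{1+2^{-m}}$$

*for all small $p$ and all $\zeta$ in the Clarke subdifferential $\partial V(p)$.*

*Proof.* Robinson's condition implies $\Lambda_0\ne\emptyset$. It also gives $\operatorname{dist}(x,F(p))\le C\operatorname{dist}(G(x,p),K)$ near $(x_0,0)$ [16], so $V$ is Lipschitz near $0$.

Apply Theorem 5.2 along the rays $p=uh$ with $\|h\|=1$. By Robinson's condition and the Robinson–Ursescu theorem, (2.1) holds with $\rho$ and $c$ independent of $h$. The sets $\tilde E_t$ do not depend on $h$. Under uniform convergence, the constants and thresholds in §§2–4 depend only on $\rho$, $c$, $R$, one fixed multiplier, the moduli, and bounds on the data and their derivatives. They are therefore uniform in $h$.

This proves the bound on the first term. It also proves the bound on the second term for $\zeta=\nabla V(p)$ at points of differentiability. Since $V'(0;\cdot)$ is continuous, the latter extends to limits of gradients and to their convex hull, which is $\partial V(p)$. □

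## 6. Appendix: Sharpness of the general estimates.

We first show that the convergence of the sets $E_t$ can be read off from value functions. Let $K_0$, $A$, and $b$ satisfy $(DCQ)$. For $\bar P=(\bar d,\bar z)\in X\times Y$ consider the test problem

$$\min_{x,\tau,s}\{s-\tau:\ Ax+ub+\tau^2(\bar z-b)\in K_0,\ \ \|x-\tau\bar d\|\le s,\ \ \tau^2\le u\}.$$

It has the form $(P_u)$ with quadratic data, the second constraint being membership in the epigraph of the norm. For $u=0$ its solution is the origin. It satisfies (2.1), because $s$ is free and the last constraint has derivative $-1$ in $u$. Let $W_{\bar P}$ be its rescaled value.

PROPOSITION 6.1. *For each $r$ there is $C$ such that, for $\|\bar P\|\le r$ and small $t>0$,*

$$C^{-1}\operatorname{dist}(\bar P,E_t)\le W_{\bar P}(t)+1\le C\operatorname{dist}(\bar P,E_t). \tag{6.1}$$

*The test problems satisfy $(H)$, and the following assertions hold.*

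(i) *If $a_{\bar P}:=\lim_{t\downarrow0}W_{\bar P}(t)$ exists for every $\bar P$, then every cluster point of $(E_t)$ lies in $E_0$.*

(ii) *If $(UC)$ holds, these limits exist, the moduli of the test problems at any radius $r'$ are $O(\delta^\pm_{r'}(t)+t)$, and*

$$\sup_{\|\bar P\|\le r}\big(W_{\bar P}(t)-a_{\bar P}\big)\ge C^{-1}\delta_r^+(t),\qquad\sup_{\|\bar P\|\le r}\big(a_{\bar P}-W_{\bar P}(t)\big)\ge C^{-1}\delta_r^-(t).$$

*Proof.* Substituting $x=td$ and $\tau=\gamma t$ gives

$$W_{\bar P}(t)+1=\inf\{\|d-\gamma\bar d\|+1-\gamma:\ |\gamma|\le1,\ (d,\ b+\gamma^2(\bar z-b))\in E_t\}.$$

The point of $E_t$ appearing here is within $\|d-\gamma\bar d\|+(1-\gamma)(\|\bar d\|+2\|\bar z-b\|)$ of $\bar P$. This gives the left inequality in (6.1).

For the right inequality, let $(e,z)\in E_t$ be at distance less than $\beta$ from $\bar P$. Put $\theta:=\beta/(\rho+\beta)$ and $y:=(1-\theta)(\bar z-z)/\theta$, so that $\|y\|\le\rho$. By (2.2), $(tw,b+y)\in E_t$ for some $\|w\|\le c$. By convexity,

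$$\big((1-\theta)e+\theta tw,\ \ \theta b+(1-\theta)\bar z\big)\in E_t .$$

Taking $\gamma=\sqrt{1-\theta}$ gives $W_{\bar P}(t)+1\le C\beta$. This proves (6.1). Since $W_{\bar P}$ is bounded above, nearly optimal points are bounded after rescaling, and $(H)$ follows.

If $\bar P$ is a cluster point and $a_{\bar P}$ exists, then (6.1) forces $a_{\bar P}=-1$, and then $\bar P\in E_0$. This proves (i).

For (ii), the rescaled sets of a test problem consist of the points $(d,\gamma,\sigma;z,z_1,z_2,z_3)$ with

$$(d,z)\in E_t,\qquad\|d-\gamma\bar d+tz_1\|\le\sigma+tz_2,\qquad z_3\le0 .$$

By moving $(d,z)$ and increasing $\sigma$, we see that their limit is given by the same formula with $t=0$, and that the stated bound on their moduli holds. So Theorem 3.5 shows that $a_{\bar P}$ exists.

If $\bar P\in E_0$, then $a_{\bar P}=-1$, and (6.1) gives the first inequality. If $\bar P\in E_t$, then $W_{\bar P}(t)=-1$. Passing to the limit in (6.1) under $(UC)$ gives $a_{\bar P}+1\ge C^{-1}\operatorname{dist}(\bar P,E_0)$, which yields the second inequality. □

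Thus, for every system satisfying $(DCQ)$ and $(UC)$, both bounds on the value in Theorem 3.5(b) are attained on the family of test problems, up to constants, the choice of radius, and a term $O(t)$. The square root in the bound on the derivative is also necessary when $K_0$ is not a cone.

*Example* 6.2. Let $\chi$ be the convex function that interpolates $x^2$ affinely between consecutive nodes $\pm k^{-2}$, $k\ge1$, and equals $x^2$ at $0$ and for $|x|\ge1$. Take $K=\operatorname{epi}\chi$, $G(x,u)=(x,u)$, and $f(x,u)=-x$. Then $(DCQ)$ and $(H)$ hold.

Since $0\le\chi(x)-x^2\le C|x|^3$, we have $E_0=\{(d,z_1,z_2):d^2\le z_2\}$ and $\delta(t)+\kappa(t)=O(t)$. The function $-v$ is the inverse of $\chi$ on $\mathbb R_+$. At the node $t=k^{-2}$, the two slopes of $\chi$ are $t+(k\pm1)^{-2}$. So at $u=t^2$ the function $2\sqrt u\,v'(u)$ has a jump of exact order $1/k=\sqrt t$.

Our last example shows that $(CP)$ cannot be dropped from Theorem 3.5(a), even under all the hypotheses of [7, Theorem 4.6].

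*Example* 6.3. On the Hilbert space of pairs $(\tau,h)$, with $\tau$ real and $h$ square summable, consider

$$\min\Big\{-\tau-\sum_{n\ge1}10^{-n}h_n:\ \ \tau^2\le u,\ \ \|h\|^2\le4u,\ \ 100^{-n}h_n-h_n^2\le u\ \ \forall n\Big\}.$$

Here $Y$ is the product of $\mathbb R^2$ and the space of bounded sequences, $K$ is its nonpositive cone, and $y_0=0$.

Since $b\in\operatorname{int}K$, $(DCQ)$ holds, and so does the strong qualification of [7], by [7, Proposition 5.2]. As $K$ is a cone, $0\in T_2^K(d)$ on $C_0$. All feasible points are $O(\sqrt u)$, so $(H)$ holds and nearly optimal paths exist. The derivative in $\tau$ shows that $\Lambda_0=\emptyset$. The sequence component of a singular multiplier vanishes on the unit vectors, hence on all null sequences. The Hessians of the singular Lagrangians are therefore the convex forms $2\alpha\tau^2+2\beta\|h\|^2$ with $\alpha,\beta\ge0$. They are weakly lower semicontinuous, and they are coercive for $\alpha,\beta>0$. So [7, Theorem 4.6] applies.

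After rescaling, $W(t)=-1-\sup\sum_k10^{-k}d_k$. The supremum is over $\|d\|\le2$ with $\alpha_kd_k-d_k^2\le1$ for all $k$, where $\alpha_k:=100^{-k}/t$. Let $t_n:=\frac25100^{-n}$. At $t=t_n$, twice the $n$th unit vector is feasible, so

$$W(t_n)\le-1-2\cdot10^{-n}.$$

For $t<t_n$ and $k\le n$ we have $\alpha_k>5/2$, which forces $d_k\le\min(1/2,\,2/\alpha_k)$. Hence $d_n\le1/2$, and $d_k\le100^{k-n}$ for $k<n$. Using $d_k\le2$ for $k>n$, we get

$$W(t)\ge-1-\Big(\frac19+\frac12+\frac29\Big)10^{-n}>-1-10^{-n}.$$

Thus $v$ is discontinuous at each of the points $t_n^2$, which tend to $0$.
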